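# The Optimal Privacy–Accuracy Trade-off of Wireless Aggregation without Transmitter CSI

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to absolute constants, how much differential privacy a Rayleigh fading multiple-access channel can give to $K$ users who have no channel state information (CSI). The sum of their $d$-dimensional gradients is decoded from $N$ antennas, while a curious server listens on $M\ge N$ antennas and knows all fading coefficients. At privacy level $\epsilon$, the optimal mean squared error is of order $\min\{K^2,\ d\epsilon^{-2}\min(K,\ M(M-N+1)/N)\}$ whenever $M\le K/2$ or $M\ge 2N$. The converse covers all non-interactive schemes, with unlimited bandwidth and power and any coherence length. For a single-antenna decoder, the error is thus $\min(M^2,K)$ times that of a trusted aggregator, until it reaches the trivial level $K^2$. Non-coherent frequency-shift keying attains this order. In particular, $\sqrt K$ antennas reduce every such scheme to the accuracy of local differential privacy.**

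***Index Terms*—Over-the-air computation, non-coherent aggregation, differential privacy, federated learning, converse bounds.**

## I. Introduction

In wireless federated learning (FL), over-the-air computation lets a parameter server (PS) estimate a sum of gradients from simultaneous transmissions. Coherent methods need channel state information (CSI) at the users. Non-coherent methods avoid this requirement by carrying the data in signal energy. Goldenbaum and Stańczak [2] developed this approach for analog computation, and Şahin [3] applied frequency-shift keying (FSK) to majority voting. Dahl et al. [4] give a recent unified treatment.

Superposition can also protect privacy. Seif, Tandon and Li [5] showed that coherent aggregation reduces the per-user leakage by a factor of $\sqrt K$, and Liu and Simeone [6] used receiver noise for privacy. Liu, Yan and Zhang [7] showed, for linear encoders with Gaussian noise and perfect CSI, that a multi-antenna PS learns more by using separate combiners for aggregation and inference. Liang et al. [8] study a multi-antenna PS that is trusted.

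The starting point of this paper is the work of Seif, Şahin, Poor and Goldsmith [1]. There, a single-antenna PS decodes FSK non-coherently, but privacy must hold even if it knows the channel. The authors report $O(1/\sqrt K)$ leakage and ask whether withholding CSI from the PS would improve privacy.

These privacy results concern particular signaling formats. They leave open whether coding, secret sharing or jamming could do much better. We address two questions: (1) *What is the best accuracy of any private scheme without CSI at the users?* (2) *How does the answer depend on who knows the channel?*

**Main contributions:** We answer the first question up to absolute constants (Theorem 1). To our knowledge, its converse is the first for this setting that covers arbitrary encoders and gives the sharp dependence on the number of antennas. The threshold $M\asymp\sqrt K$ is far below the $K$ antennas needed to separate the users linearly. For the second question, the penalty $M^2$ falls to $O(M)$ if the users know their channel phases, and to $O(1)$ if the PS has no CSI (Proposition 1).

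The quantity $M^2$ also appears in covariance-based activity detection [10], which concerns a specific signaling model. Our converse borrows the fingerprinting identity [11], the Efron–Stein decomposition [12], and the quadratic gain of Chebyshev extrapolation, as in approximate inclusion–exclusion [13]. Our division of antennas among the factors of an operator product imitates the abstract Cauchy–Kowalevski argument [14].

## II. Problem Statement & System Model

### A. Wireless channel model

There are $K$ single-antenna users and $n$ fading blocks of $T$ symbols each. In block $t$, the $M$ antennas of the PS receive

$$Y_t=H_tX_t+\sigma V_t. \tag{1}$$

Row $k$ of $X_t\in\mathbb C^{K\times T}$ is sent by user $k$, and $\sigma>0$. All entries of the matrices $H_t\in\mathbb C^{M\times K}$ and $V_t\in\mathbb C^{M\times T}$ are independent $\mathcal{CN}(0,1)$. Column $k$ of $H_t$ is $h_{k,t}$. A scheme may use any finite $n$ and any power. The letters $c,C$ denote positive absolute constants that may change between occurrences.

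### B. Federated learning model

We study one aggregation round. User $k$ holds a clipped gradient $g_k\in\mathbb R^d$ with $\|g_k\|\le1$. Its codeword is an arbitrary function of $g_k$, its own private randomness, and public randomness. The users have no CSI, feedback or shared secrets.

The decoder estimates $g_\Sigma=\sum_kg_k$ from the public randomness and the first $N\le M$ rows of every $Y_t$ and $H_t$. It may therefore be coherent or non-coherent. The error of its output $\hat g$ is

$$\mathrm{MSE}=\sup_{g_1,\dots,g_K}\mathbb E\|\hat g-g_\Sigma\|^2 .$$

**Privacy Model:** The view $\mathcal V$ of the curious PS consists of all $(H_t,Y_t)$ and the public randomness. The extra $M-N$ antennas represent receivers on which the protocol cannot rely, such as undeclared antennas. The threat model of [1] has $M=N=1$.

**Definition 1.** *A scheme is $\epsilon$-private if $D_2(P\|P')\le\epsilon^2$ whenever $P,P'$ are the laws of $\mathcal V$ under inputs that differ in one user. Here $D_a$ is the Rényi divergence of order $a$ [16]. The scheme is $(\epsilon,\delta)$-differentially private (DP) if $P(S)\le e^\epsilon P'(S)+\delta$ for all such pairs and all events $S$.*

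Let $\mathrm{MSE}^*$ be the infimum of the error over $\epsilon$-private schemes. For comparison, a trusted aggregator has error of order $d/\epsilon^2$, and the local model has error of order $Kd/\epsilon^2$ [9]. Both are capped at $K^2$.

## III. Main Results & Discussions

We first describe the scheme, then state the optimal trade-off, and finally discuss the role of CSI.

### A. Proposed scheme: FSK with Gaussian symbols

Fix a power $P\ge\sigma^2$, a modulation depth $\beta\in(0,1/2]$ and an integer $q\ge1$. Only one symbol of each block is used.

(1) **Modulation.** Coordinate $i$ is assigned $q$ pairs of blocks. On each pair, user $k$ sends fresh independent symbols with laws $\mathcal{CN}(0,P(1+\beta g_{k,i}))$ and $\mathcal{CN}(0,P(1-\beta g_{k,i}))$.

(2) **Energy detection.** Let $y^+,y^-\in\mathbb C^N$ be the signals received on a pair. The estimate $\hat g_i$ is the average of $(\|y^+\|^2-\|y^-\|^2)/(2NP\beta)$ over the $q$ pairs.

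(3) **Jamming, when $M<2N$.** The two halves of the users are aggregated in turn. Meanwhile, $N_0=2N-M-1$ users from the other half send independent Gaussian noise of large power $P'$, as in cooperative jamming [15]. The decoder projects out their channels and applies step (2) in the remaining $M-N+1$ dimensions.

For $N=1$ there are no jammers, and the decoder needs no CSI.

### B. The optimal trade-off

**Theorem 1.** *(Optimal error) Let $0<\epsilon\le1/2$ and $\Gamma=M(M-N+1)/N$. For all $K,d,T,\sigma$ and $1\le N\le M$,*

$$\mathrm{MSE}^*\ \ge\ c\,\min\Big\{K^2,\ \frac d{\epsilon^2}\min(K,\Gamma)\Big\}. \tag{2}$$

*If $M\le K/2$ or $M\ge2N$, the reverse inequality holds with $C$ in place of $c$.*

*For $(\epsilon,\delta)$-DP with $0<\delta\le\epsilon^2/(64d)$, the same lower bound holds. The upper bound holds with $\epsilon^2$ replaced by $\epsilon^2/\log(1/\delta)$.*

**Remark 1.** *Let $M\le K/2$. If the decoder can use every antenna, the channel matches a trusted aggregator. The error then grows linearly in the number of extra antennas up to $M=2N$, and quadratically afterwards. It reaches the local rate at $M\asymp\sqrt{NK}$.*

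**Proof of the upper bound:** The output $\hat g=0$ has error at most $K^2$. Next consider steps (1) and (2) with $N\le K$.

*Accuracy.* Given the transmitted symbols, $\|y^\pm\|^2$ is a Gamma$(N)$ variable multiplied by $S=\sigma^2+\sum_k|X_k|^2$. Its unconditional variance is $N\mathbb ES^2+N^2\operatorname{Var}S\le CNK^2P^2$. The estimator is unbiased, so

$$\mathrm{MSE}\le\frac{CdK^2}{Nq\beta^2}. \tag{3}$$

*Privacy.* Fix $a\ge2$ and $\beta\le1/(8a)$. Given $H$, the output of a block is Gaussian with a covariance $\Sigma\succeq(P/2)HH^*$. Changing $g_k$ to $g_k'$ multiplies the variance in one whitened direction by $1+x$, where

$$|x|\le2\beta\ell\,|g_{k,i}-g'_{k,i}| .$$

Here $\ell\le1$ is any upper bound on $(P/2)h_k^*\Sigma^{-1}h_k$. We may always take $\ell=1$. For $M\le K$ we may take $\ell=h_k^*(HH^*)^{-1}h_k$. This is a diagonal entry of a uniformly random rank-$M$ projection, so

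$$\mathbb E\ell^2=\frac{M(M+1)}{K(K+1)}. \tag{4}$$

Given $H$, the $a$th moment of the likelihood ratio is

$$\frac{(1+x)^{1-a}}{1-(a-1)x}\le e^{a(a-1)x^2}\le1+2a(a-1)x^2 .$$

Averaging over $H$ and multiplying over blocks gives $D_a\le a\kappa$, where $\kappa=64q\beta^2\mathbb E\ell^2$. Any $\kappa>0$ is attainable by the choice of $q$ and $\beta$, and (3) becomes

$$\mathrm{MSE}\le\frac{CdK^2\,\mathbb E\ell^2}{N\kappa}. \tag{5}$$

For $\epsilon$-privacy take $a=2$ and $\kappa=\epsilon^2/2$. For $(\epsilon,\delta)$-DP take $a=1+2\epsilon^{-1}\log(1/\delta)$ and $\kappa=\epsilon/(2a)$. This suffices because $D_a\le a\kappa$ implies $(a\kappa+\log(1/\delta)/(a-1),\delta)$-DP [16].

*The three regimes.* Serving one user at a time with one decoding antenna gives error $CKd/\kappa$.

If $M\ge2N$, then $\Gamma\ge M^2/(2N)$. Either $M^2/N>K$ and the preceding bound suffices, or $M\le K$ and (4) and (5) give $Cd\Gamma/\kappa$.

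Finally, let $M<2N$ and $M\le K/2$, and use step (3). Let $H_1$ and $H_2$ be the channels of the active users and the jammers. We may take

$$\ell=h_k^*\big(H_1H_1^*+(2P'/P)H_2H_2^*\big)^{-1}h_k .$$

As $P'\to\infty$, this tends to the corresponding quantity for $H_1$ projected orthogonally to $H_2$, which has $M-N_0\le2(M-N+1)$ rows. By dominated convergence, (4) and (5), a large finite $P'$ gives error $Cd(M-N+1)/\kappa\le Cd\Gamma/\kappa$. ∎

The lower bound is proved in Section IV.

**Corollary 1.** *(Single-antenna decoding) For $N=1$, $\epsilon\le1/2$ and all $M,K$,*

$$\mathrm{MSE}^*\asymp\min\{K^2,\ d\epsilon^{-2}\min(K,M^2)\},$$

*and a non-coherent decoder attains this order.*

### C. The role of channel knowledge

**Proposition 1.** *Let $N=1$.*

*(i) If the fading coefficients are removed from $\mathcal V$, an $\epsilon$-private non-coherent scheme has error $O(d/\epsilon^2)$ for every $M$.*

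*(ii) If $\mathcal V$ is unchanged, $M\le K$, and each user knows the phase of its channel to the decoding antenna, an $\epsilon$-private scheme has error $O(dM/\epsilon^2)$.*

**Remark 2.** *For optimal schemes, this answers the closing question of [1]. Hiding the channel gains only a constant factor against one antenna. Against $M$ antennas it gains a factor of order $\min(M^2,K)$, below the trivial error level.*

**Proof:** (i) We use distributed Poisson noise, as in [17]. For coordinate $i$, user $k$ draws an energy from $\mathrm{Poisson}(\lambda(2+g_{k,i}))$ and repeats it on $q$ blocks. The view is a post-processing of the total energies, whose laws are $\mathrm{Poisson}(\lambda(2K+g_{\Sigma,i}))$. Poisson laws with means $u,v$ have $D_2=(u-v)^2/v$, so the total divergence is at most $4\lambda/K$. As $q\to\infty$, the error of energy detection tends to at most $3Kd/\lambda$. Take $\lambda=K\epsilon^2/4$.

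(ii) On $q$ blocks per coordinate, user $k$ sends $\sqrt P(\beta g_{k,i}e^{-\mathrm i\phi}+\zeta)$. Here $\phi$ is its channel phase, $\zeta\sim\mathcal{CN}(0,1)$ is fresh, and $\beta\le1/3$. Averaging and rescaling the real parts of the received symbols gives error $CdK/(q\beta^2)$. Given $H$, a block contributes at most $2\beta^2(g_{k,i}-g'_{k,i})^2\ell<1$ to $D_2$. Since $\mathbb E\ell=M/K$, the total is at most $16q\beta^2M/K$. Set this equal to $\epsilon^2$. ∎

## IV. Proof of the Converse

By zero forcing, the PS can spend one antenna to delete a user and substitute a simulated one. It can repeat this only about $M$ times. We show that a Chebyshev combination of these experiments acts like the deletion of $M^2$ users. Such a combination would amplify the noise created by zero forcing, so the main step is to cancel that noise with a correction the PS can compute.

### A. Reduction to estimating individual users

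Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, let the $g_{k,i}\in\{\pm d^{-1/2}\}$ be independent with means $\theta_i/\sqrt d$. Put

$$\xi_k=g_k-\theta/\sqrt d,\qquad e=\hat g-g_\Sigma,\qquad \alpha^2=\mathbb E\|e\|^2\le\mathrm{MSE}.$$

We may assume $\alpha<\infty$. Write $g_{-k}$ for the gradients other than $g_k$.

**Lemma 1.** *Assume either privacy hypothesis of Theorem 1. Suppose there are functions $\hat\xi_k=\xi_k+r_k$ of $(\mathcal V,\theta,g_{-k})$ such that*

$$\mathbb E\langle r_k,\xi_k\rangle=\mathbb E\langle e,\xi_k\rangle,\qquad\sum_k\mathbb E\|r_k\|^2\le\frac K\gamma\,\mathbb E\|e\|^2. \tag{6}$$

*Then $\alpha^2\ge c\min(K^2,d\gamma/\epsilon^2)$.*

**Proof:** Let $u_k=\mathbb E[\xi_k\mid\mathcal V,\theta,g_{-k}]$. We first show that

$$\mathbb E\|u_k\|^2\le2\epsilon^2/d\le1/2. \tag{7}$$

Fix $\theta$ and $g_{-k}$. Let $\rho_g$ be the density of the view given $g_k=g$, relative to its mixture over $g_k$. Then $u_k=\mathbb E_g[\xi_k(\rho_g-1)]$. The coordinates of $\xi_k$ are orthogonal with variance at most $1/d$. By Bessel's inequality, $\|u_k\|^2\le d^{-1}\mathbb E_g(\rho_g-1)^2$. Under $\epsilon$-privacy, convexity of the $\chi^2$-divergence bounds the mean of the right side by $(e^{\epsilon^2}-1)/d$.

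Under $(\epsilon,\delta)$-DP, clipping $\rho_g$ to $[e^{-\epsilon},e^\epsilon]$ changes it by at most $2\delta$ in $L^1$. Hence $u_k=u'+u''$ with $\|u'\|^2\le(e^\epsilon-1)^2/d$ and $\mathbb E\|u''\|\le4\delta$. Since $\|u_k\|\le2$, we have $\|u_k\|^2\le\|u'\|^2+4\|u''\|$. This gives (7) in both cases.

Differentiating the product prior gives

$$\sum_k\mathbb E[e_i\xi_{k,i}\mid\theta]=d^{-1/2}(1-\theta_i^2)\,\partial_{\theta_i}\mathbb E[e_i\mid\theta].$$

Integration by parts yields $\sum_k\mathbb E\langle e,\xi_k\rangle=2\mathbb E\langle e,\theta/\sqrt d\rangle\ge-2\alpha$. Since $\mathbb E\|\xi_k\|^2=2/3$,

$$\frac{2K}3-2\alpha\le\sum_k\mathbb E\langle\hat\xi_k,\xi_k\rangle=\sum_k\big(\mathbb E\|u_k\|^2+\mathbb E\langle r_k,u_k\rangle\big)\le\frac K2+K\alpha\sqrt{\frac{2\epsilon^2}{d\gamma}}.$$

Solving for $\alpha$ proves the lemma. ∎

The choice $\hat\xi_k=\hat g-\sum_{j\ne k}g_j-\theta/\sqrt d$ gives $\gamma=1$. It remains to obtain $\gamma\ge c\min(K,\Gamma)$.

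From now on we condition on $\theta$ and the public randomness, since (6) can be averaged over them afterwards. Let $U_k$ consist of $g_k$ and user $k$'s entire codeword. The $U_k$ are then independent.

### B. Deleting users by zero forcing

Let $\Omega_t=[H_t\ V_t]$ be standard Gaussian with $s$ rows, and let $\Omega=(\Omega_t)_t$. *Level $s$* is the space of $L^2$ functions of $\Omega$ that are invariant under left multiplication of each $\Omega_t$ by its own unitary matrix. Operators on these spaces extend, with the same norms, to vector-valued functions that also depend on $U$.

Such a function is *observable* if it depends only on $(H_t,H_tX_t+\sigma V_t)_t$. Observable functions form a closed subspace. Averaging $\hat g$ over its internal randomness and over unitary rotations cannot increase its error. We therefore take $\hat g$ to be observable at level $N$.

Let $E_j$ integrate out all the columns $(h_{j,t})_t$, and let $E_j^U$ integrate out $U_j$. For $s<s'\le M$, define maps from level $s$ to level $s'$ by

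$$Jf(\Omega)=\mathbb E_Qf(Q^*\Omega),\qquad G_jf(\Omega)=\mathbb E_{Q\perp h_j}(E_jf)(Q^*\Omega),\qquad R_j=E_j^UG_j .$$

Here $Q=(Q_t)_t$ consists of independent uniform $s'\times s$ isometries. In $G_j$, each $Q_t$ is uniform subject to $Q_t^*h_{j,t}=0$. We say that these maps *span* $L=s'-s$ levels. They have three properties.

**(P1)** $J$ and $G_j$ are contractions, fix constants, and preserve the mean over $\Omega$. Indeed, given $Q$, the columns of $Q^*\Omega$ on which the integrand depends are standard Gaussian.

**(P2)** $JJ=J$ and $JG_j=G_jJ=G_j$ for any intermediate level. This holds because $J$ commutes with $E_j$, and the product of the two isometries is again uniform, subject to the same constraint.

**(P3)** $J$ and $R_j$ preserve observability. This is immediate for $J$. If $f$ is observable, $E_j^UE_jf$ depends only on the other users' channels and on the received signal without user $j$. When $Q_t^*h_{j,t}=0$, that signal is $Q_t^*Y_t$.

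By (P2), a product of these maps does not depend on the intermediate levels, and $J$ acts as the identity in such products.

*The case $M<8N$.* If $M=N$, then $\Gamma=1$ and we are done. Otherwise $\Gamma\le16(M-N)$. Partition the users into at most $2K/\min(K,M-N)$ groups of size at most $M-N$. For a uniform subset $S$ of the group containing $k$, let $R_S=\prod_{j\in S}R_j$, in a fixed order, from level $N$ to level $M$. Define

$$\hat\xi_k=2\,\mathbb E_S\big[(-1)^{\mathbf 1\{k\in S\}}R_S\hat g\big].$$

Since $R_Sg_\Sigma=g_\Sigma-\sum_{j\in S}\xi_j$, the remainder $r_k$ is the same expression applied to $e$. By (P1), $\mathbb E\langle R_Se,\xi_k\rangle=\mathbf 1\{k\notin S\}\mathbb E\langle e,\xi_k\rangle$. Bessel's inequality in $S$ bounds the sum of $\mathbb E\|r_k\|^2$ over a group by $4\mathbb E\|e\|^2$. Thus (6) holds with $\gamma=\min(K,M-N)/8$, which settles this case.

### C. Smoothing and the noise of one deletion

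Norms of functions are now $L^2$ norms. Let $\Lambda$ multiply each complex Hermite polynomial by its total degree. For a single Gaussian coordinate $x$, put $\mathcal E=x\partial+\bar x\bar\partial$. Gaussian integration by parts gives

$$\Lambda=\mathcal E-2\partial\bar\partial,\qquad(\partial\bar\partial)^*=|x|^2-1-\tfrac12(\mathcal E+\Lambda). \tag{8}$$

Subscripts $j$, $H$ and $V$ on $\mathcal E$ and $\Lambda$ indicate sums over the coordinates of user $j$'s channels, of all channels, and of the noise. A Hermite basis polynomial of degree $\nu$ involves at most $\nu$ users. Hence, for every set $A$ of users,

$$\sum_j\|(I-E_j)\Psi\|^2\le\|\Lambda^{1/2}\Psi\|^2,\qquad\Big\|\sum_{j\in A}(I-E_j)\Psi\Big\|\le\|\Lambda\Psi\|. \tag{9}$$

The adjoint $J^*$ integrates out the last $L$ rows. Both $J$ and $J^*$ commute with $\Lambda_H$ and $\Lambda_V$. We write $(s)_r=s(s+1)\cdots(s+r-1)$.

**Lemma 2.** *(Smoothing) If $f$ has mean zero over $\Omega$, then $\|Jf\|^2\le(s/s')\|f\|^2$. If $L\ge4$ and $0<p\le2$, then $\|\Lambda^pJ\|=\|\Lambda^pJ^*\|\le(8M/L)^p$.*

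**Proof:** In one block, the Hermite space of bidegree $(r,r')$ is $\mathcal S_r\otimes\overline{\mathcal S_{r'}}$. By the Cauchy decomposition [18],

$$\mathcal S_r=\operatorname{Sym}^r(\mathbb C^s\otimes\mathbb C^{K+T})=\bigoplus_{|\lambda|=r}W_\lambda^s\otimes W_\lambda^{K+T},$$

where $W_\lambda^s$ is the irreducible representation of $U(s)$ with partition $\lambda$.

By Schur's lemma, invariant functions have $r=r'$ and form $\bigoplus_\lambda\mathrm{Id}_{W_\lambda^s}\otimes\operatorname{End}(W_\lambda^{K+T})$. The map $J^*$ compresses the identity of $W_\lambda^{s'}$ to that of $W_\lambda^s$. By the hook-content formula, its nonzero squared singular values are

$$\frac{\dim W_\lambda^s}{\dim W_\lambda^{s'}}=\prod_{(a,b)\in\lambda}\frac{s+b-a}{s'+b-a}\le\frac{(s)_r}{(s')_r}.$$

Since $(s+i)/(s'+i)$ increases with $i$, the same bound holds for all blocks together in total degree $2r$. This proves the first claim. For the second, note that

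$$\frac{(s)_r}{(s+L)_r}=\frac{(s)_L}{(s+r)_L}\le\Big(1+\frac rM\Big)^{-L}\le\Big(1+\frac{rL}{4M}\Big)^{-4}.$$

Take square roots and multiply by $(2r)^p$. ∎

We next identify the leading noise in $G_j$. Let $\mathsf T=\operatorname{diag}(-I_s,\frac sLI_L)$, which is traceless. For a polynomial $\Psi$ at level $s'$, let $\mathsf M_{j,t}\Psi=(\partial_a\bar\partial_b\Psi)_{a,b}$ be its complex Hessian in $h_{j,t}$, and put $\Delta_{j,t}\Psi=\operatorname{tr}(\mathsf T\,\mathsf M_{j,t}\Psi)$. Define $F_j$ on polynomials by $F_j^*=J^*\sum_t\Delta_{j,t}$. By (8),

$$F_jf=\mathbb E_Q\Big[\sum_t\frac{s\|h_{j,t}\|^2-s'\|Q_t^*h_{j,t}\|^2}{L}\,f(Q^*\Omega)\Big]+\tfrac12J(\mathcal E_j+\Lambda_j)f. \tag{10}$$

**Lemma 3.** *(One deletion) We have $G_j=JE_j+C_j$ and $C_j=F_jE_j+B_j$, where*

$$E_jC_j=E_jB_j=0,\qquad\|C_j\|\le L^{-1/2},\qquad\|B_j\|\le\sqrt2/L.$$

**Proof:** Fix all columns except those of user $j$, and put $\Phi(Q)=(E_jf)(Q^*\Omega)$. Then $G_jf$ is a function of the directions $v_t=h_{j,t}/\|h_{j,t}\|$. It is obtained by applying, in each block, the transform $\mathsf R\Phi(v)=\mathbb E_{Q\perp v}\Phi(Q)$.

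The operator $\mathsf R\mathsf R^*$ moves $v$ to a uniform unit vector $v'$ in a random $L$-dimensional subspace containing $v$. The variable $y=1-|\langle v,v'\rangle|^2$ has moments $\mathbb Ey^k=(L-1)_k/(L)_k$. The normalized zonal function of the $i$th harmonic space on $\mathbb{CP}^{s'-1}$ is ${}_2F_1(-i,i+s'-1;s'-1;y)$ [19]. By the Pfaff–Saalschütz summation [20], the eigenvalue of $\mathsf R\mathsf R^*$ on that space is

$${}_3F_2(-i,\,i+s'-1,\,L-1;\ s'-1,\,L;\ 1)=\frac{i!\,(s)_i}{(L)_i(s'-1)_i}\le\frac{i!}{(L)_i}.$$

Over all blocks, the squared singular values are therefore at most $1/L$ in total harmonic degree one, and at most $\min(1/L,2/L^2)$ in higher degrees. The degree-zero part of $G_jf$ is $JE_jf$. This proves the claims about $C_j$.

The reproducing kernel in degree one is $(s'+1)(s'|\langle v,v'\rangle|^2-1)$. Its average over $v'\perp Q$ is $(s'+1)(s-s'\|Q^*v\|^2)/L$. Let $\phi_t$ be the part of $G_jf$ with degree one in block $t$ and degree zero elsewhere. Comparison with (10) gives

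$$F_jE_jf=\sum_t\frac{\|h_{j,t}\|^2}{s'+1}\,\phi_t .$$

Thus $B_jf$ is the sum of the higher-degree part and the terms $(1-\|h_{j,t}\|^2/(s'+1))\phi_t$. These are mutually orthogonal and are annihilated by $E_j$. Each radial factor is independent of $\phi_t$ and has second moment $1/(s'+1)\le1/L$. The bound on $B_j$ follows. ∎

### D. Cancelling the leading noise

Define on polynomials

$$Z=\sum_{j=1}^KF_j+\tfrac12J(\Lambda_V-\Lambda_H).$$

The individual $F_j$ need not preserve observability, but $Z$ does.

**Lemma 4.** *(Observable correction) $Z$ annihilates constants, its outputs have mean zero over $\Omega$, and $JZ=ZJ=Z$. When it spans at least five levels, $Z$ extends to a bounded operator that preserves observability.*

**Proof:** We have $Z1=0$ by (10), and $Z^*1=0$ by definition.

Take an invariant polynomial $\Psi$ and fix $(j,t)$. Let $\delta_a$ be $\partial_a\bar\partial_a\Psi$ with all rows after the first $s$ integrated out. By invariance, the $\delta_a$ with $a>s$ have a common value $\delta$. The block-$t$ term of each of $F_j^*\Psi$, $(JF_j)^*\Psi$ and $(F_jJ)^*\Psi$ is then $s\delta-\sum_{a\le s}\delta_a$. Hence $JZ=ZJ=Z$.

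For fixed dimensions, $Z$ is bounded relative to $\Lambda$. Lemma 2 therefore shows that $Z=ZJ$ is bounded when $J$ spans four levels. It remains to show that $Zf$ is observable for every observable $f$ in the domain of $\Lambda$.

By (10), $Zf$ is a sum of two terms. The first is an average of $f(Q^*\Omega)$ with weights depending only on $H$ and $Q$, so it is observable. The second is $\frac12J(\mathcal E_H+\Lambda_V)f$. Consider

$$\mathcal A_\eta f=\mathbb E_{V'}f\big(U,\ e^{-\eta}H,\ e^{-\eta}V+\sqrt{1-e^{-2\eta}}\,V'\big),\qquad\eta\ge0,$$

where $V'$ is fresh noise. This replaces $(H,Y)$ by $(e^{-\eta}H,\ e^{-\eta}Y+\sigma\sqrt{1-e^{-2\eta}}\,V')$, so it preserves observability.

The law of $e^{-\eta}H$ has a density relative to that of $H$ which is bounded, locally uniformly in $\eta$. Thus $(\mathcal A_\eta)$ is a strongly continuous semigroup on $L^2$. Its closed generator equals $-(\mathcal E_H+\Lambda_V)$ on polynomials, and hence on the domain of $\Lambda$. So $(\mathcal E_H+\Lambda_V)f$ is an $L^2$ limit of observable functions. ∎

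The next estimates do not depend on $n$ or $T$. This is why additional bandwidth cannot help.

**Lemma 5.** *(Sum of deletions) For maps spanning $2L$ levels with $L\ge4$, and any set $A$ of users,*

$$\Big\|\sum_{j\in A}(G_j-J)\Big\|\le C\,\frac{M+\sqrt{|A|M}}L,\qquad\Big\|\sum_{j=1}^K(G_j-J)-Z\Big\|\le C\,\frac{M^2+K}{L^2}.$$

**Proof:** Factor each map as the same map spanning $L$ levels, followed by $J$ spanning $L$ levels. We apply the adjoint of the first factor to an invariant polynomial $\Psi$. Lemma 3 and (9) give

$$\Big\|\sum_{j\in A}(G_j-J)^*\Psi\Big\|\le\|\Lambda\Psi\|+\sqrt{|A|/L}\,\|\Lambda^{1/2}\Psi\|, \tag{11}$$

where we used $C_j^*=C_j^*(I-E_j)$.

For the second map, Lemma 3 gives

$$\sum_j(G_j-J)-Z=-J\sum_j(I-E_j)-\tfrac12J(\Lambda_V-\Lambda_H)+\sum_jB_j-\sum_jF_j(I-E_j).$$

On $\Psi$, the adjoints of the first three terms have total norm at most

$$\tfrac32\|\Lambda\Psi\|+\frac{\sqrt{2K}}L\|\Lambda^{1/2}\Psi\|. \tag{12}$$

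The adjoint of the last term gives $-\sum_{j,t}w_{j,t}$, where $w_{j,t}=(I-E_j)J^*\Delta_{j,t}\Psi$.

Suppose first that $\Psi$ has pure Hermite degree $\nu$. Rotating block $t$ conjugates $\mathsf M_{j,t}\Psi$ by a unitary matrix. The conjugation action on traceless matrices is irreducible, of dimension $s'^2-1$. Since $\|\mathsf T\|_F^2=ss'/L$, Schur orthogonality gives

$$\|w_{j,t}\|^2\le\frac{\|\mathsf T\|_F^2}{s'^2-1}\,\mathbb E\|\mathsf M_{j,t}\Psi\|_F^2\le\mathbb E\|\mathsf M_{j,t}\Psi\|_F^2 .$$

The right sides sum to at most $\nu^2\|\Psi\|^2$.

The mean of $\mathsf M_{j,t}\Psi$ over block $t$ is a scalar matrix, so $w_{j,t}$ has mean zero over that block. Also $E_jw_{j,t}=0$. Every Hermite basis polynomial occurring in $w_{j,t}$ therefore involves both user $j$ and block $t$. Each such polynomial occurs for at most $\nu^2$ pairs $(j,t)$. By Cauchy–Schwarz, $\|\sum w_{j,t}\|\le\nu^2\|\Psi\|$.

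Different degrees give orthogonal outputs, so in general

$$\Big\|\sum_{j,t}w_{j,t}\Big\|\le\|\Lambda^2\Psi\|. \tag{13}$$

Now put $\Psi=J^*\Psi'$ in (11)–(13) and apply Lemma 2. The claims follow because $\sqrt{KM}/L^{3/2}\le(M^2+K)/L^2$. ∎

### E. Chebyshev extrapolation

For an integer $m\ge1$, let $p$ be the polynomial of degree $m-1$ defined by

$$p(4\sin^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2 .$$

**Lemma 6.** *For $x\in[0,1]$ and $0\le b\le m$, put $\varrho_b=b^2/m^2+b\sqrt x/m$. With $0^0=1$,*

$$\frac{|p^{(b)}(x)|}{b!}\,\varrho_b^{\,b}\le\frac{C^{b+1}}{1+m^2x}.$$

*If $m\le\sqrt K$, then $p(1/K)\ge1/2$.*

**Proof:** Let $|z-x|\le\varrho_b$, so that $|z|\le3$. The square root with nonnegative real part satisfies

$$|\sqrt z-\sqrt x|\le\min(\sqrt{\varrho_b},\ \varrho_b/\sqrt x)\le2b/m.$$

The derivative of $\arcsin$ is at most $2$ in modulus on the disc of radius $\sqrt3/2$. Hence $\vartheta=\arcsin(\sqrt z/2)$ has $|\operatorname{Im}\vartheta|\le2b/m$.

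It follows that $|p(z)|\le e^{4b}$ and $m^2|z||p(z)|\le4e^{4b}$. Since $m^2x\le2m^2|z|+8b^2$, we get $(1+m^2x)|p(z)|\le(9+8b^2)e^{4b}$. Cauchy's estimate proves the first claim. At $z=1/K$ we have $m\vartheta\le1$, so $p(1/K)\ge\sin^21>1/2$. ∎

**Proof of (2) for $M\ge8N$:** Put $M_0=\lfloor M/4\rfloor$, $\mu=\min(M,\sqrt K)$ and $m=\lfloor c_0\mu\rfloor$, where $c_0\le1/32$ is a small absolute constant. If $m=0$, then $\min(K,\Gamma)$ is bounded and $\gamma=1$ suffices. Otherwise define

$$\mathcal L=\frac1K\Big[\sum_j(J-R_j)+Z\Big],\qquad\hat\xi_k=\frac{p(\mathcal L)\,(J-R_k)\,J\hat g}{p(1/K)}. \tag{14}$$

From right to left, the three maps pass through the levels $N\to M_0\to2M_0\to M$. Since $m\le M_0/4$, every factor of $\mathcal L$ can span at least eight levels. By (P3) and Lemma 4, $\hat\xi_k$ is observable.

*Decomposition.* Use the orthogonal Efron–Stein decomposition in $U$,

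$$f=\sum_Af_A,\qquad f_A=\prod_{j\in A}(I-E_j^U)\prod_{j\notin A}E_j^U\,f .$$

All our maps preserve its components. On component $A$, we have $R_j=0$ for $j\in A$ and $R_j=G_j$ otherwise. With $x=|A|/K$, this gives $\mathcal L=xJ+\mathcal P_A$, where

$$\mathcal P_A=\frac1K\Big[\sum_{j\in A}(G_j-J)-\Big(\sum_{j=1}^K(G_j-J)-Z\Big)\Big].$$

By (P2) and Lemma 4, on this component

$$p(\mathcal L)=\sum_{b=0}^{m-1}\frac{p^{(b)}(x)}{b!}\,\mathcal P_A^{\,b}. \tag{15}$$

*The correlation condition.* We have $(J-R_k)Jg_\Sigma=\xi_k$. This lies in component $\{k\}$ and is constant in $\Omega$. Since $\mathcal P_A$ annihilates constants, (15) shows that $\hat\xi_k=\xi_k+r_k$, where $r_k$ is (14) applied to $e$.

The outputs of $\mathcal P_A$ have mean zero over $\Omega$. The $\{k\}$-components of $r_k$ and $e$ therefore have the same mean over $\Omega$. This proves the first condition in (6).

*The norm of $p(\mathcal L)$.* To bound $\mathcal P_A^{\,b}$ for $b\ge1$, give each factor $2L$ levels, where $L=\lfloor M_0/b\rfloor\ge\max(4,M/(16b))$. By Lemma 5, each factor has norm at most

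$$C\Big(\frac{b^2}{\mu^2}+\frac{b\sqrt x}{\mu}\Big)\le Cc_0\varrho_b .$$

For small enough $c_0$, Lemma 6 bounds (15) by a convergent geometric series. Thus, on component $A$,

$$\|p(\mathcal L)\|\le\frac C{1+m^2x}. \tag{16}$$

*The variance condition.* For $k\in A$ we have $\|(J-R_k)Je_A\|\le\|e_A\|$. For $k\notin A$ we have $(J-R_k)Je_A=(J-G_k)f$, where $f$ is $Je_A$ minus its mean over $\Omega$, at level $M_0$. Lemma 2 gives $\|f\|^2\le(N/M_0)\|e_A\|^2$. By Lemma 3, (9) and Lemma 2,

$$\sum_k\|(J-G_k)f\|^2\le2\|\Lambda^{1/2}Jf\|^2+\frac{2K}{M_0}\|f\|^2\le C\Big(1+\frac{KN}{M^2}\Big)\|e_A\|^2 .$$

Combining these bounds with (16) and $m^2\le K$ yields

$$\sum_k\|r_k\|^2\le C\sum_A\frac{|A|+1+KN/M^2}{(1+m^2|A|/K)^2}\,\|e_A\|^2\le CK\Big(\frac1{m^2}+\frac N{M^2}\Big)\|e\|^2 .$$

Hence (6) holds with $\gamma=c\min(K,M^2/N)\ge c\min(K,\Gamma)$. Lemma 1 completes the proof of Theorem 1. ∎

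## V. Conclusion & Future Work

We have determined the order of the optimal error of private one-round aggregation over i.i.d. Rayleigh block fading without CSI at the users. For a single-antenna decoder, non-coherent FSK is order-optimal, and its advantage over local privacy disappears at about $\sqrt K$ listening antennas. No choice of code, bandwidth or power moves this threshold by more than a constant factor.

Three questions remain. We have not matched the converse throughout the range $K/2<M<2N$. For $N=1$ and $M\le\sqrt K$, our scheme uses $O(d(1+\epsilon^2K^2/M^2))$ fading blocks, and we have not determined the least bandwidth that attains the optimal error. Finally, can public feedback from the PS overcome the quadratic penalty?
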